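\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\begin{document}

\title{\LARGE \bf A Conserved Quantity and a Short Convergence Proof for Passivity-Based Adaptive Visual Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of H. Wang's theorem that adaptive inverse-Jacobian-like control drives the image-space position and velocity errors of an uncertain camera--robot system to zero. The assumptions are those used in the original proof: uniformly positive depth, a bounded desired trajectory with two bounded derivatives, bounded model coefficients, and an estimated Jacobian matrix of uniformly full row rank. We show that the adaptation law conserves a weighted norm of the kinematic parameter estimate, so that no Lyapunov argument is needed to bound this estimate. The theorem then follows from the Slotine--Li function, one scalar identity, and Taylor's formula. An example shows that uniform rank cannot be replaced by full rank at each instant.
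\end{abstract}

\section{Introduction}

Image-based visual servoing closes the control loop of a robot directly on image features (see, e.g., \cite{Hutchinson}). If the depth of the feature is constant, the kinematics is linear in the unknown parameters and adaptive Jacobian control applies \cite{Cheah2006}. A time-varying depth enters as a denominator, and the schemes in \cite{Liu2006,WangLiuZhou,Cheah2010} handle it by parameterizing the numerator and the denominator separately. Wang \cite{Source} proposed a tracking controller of this kind that never divides by the estimated depth (see also \cite{WangCheah}). His main result \cite[Theorem~1]{Source} is that both the position error and the velocity error in the image converge to zero.

The proof in \cite{Source} first treats the manipulator dynamics with the function of Slotine and Li \cite{SlotineLi}. It then derives a vector error equation for the kinematic loop and builds a second Lyapunov-like function, which contains two parameter errors and the remainder of an integral. Finally, it runs two chains of signal bounds, each ending in a lemma of Barbalat type. The closest related proofs, in \cite{WangAut,WangTAC}, have the same pattern. The recent regulation result \cite{Yan}, for a different controller, also bounds its estimates by a quadratic function of the parameter errors.

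In this paper, we keep the controller of \cite{Source} unchanged and use a fact that we have not found in the earlier analyses: \emph{the kinematic regressor annihilates the current parameter estimate}. The estimate therefore moves on a fixed ellipsoid, whatever the tracking error does. Once this is known, square integrability of the image error is obtained by integrating a scalar identity, and a single Taylor estimate gives both limits. The kinematic error equation, the second Lyapunov-like function, and both appeals to Barbalat-type lemmas drop out.

The other ingredients are known. The depth-weighted energy and its balance come from \cite{Liu2006,Source}, and the treatment of the dynamics from \cite{SlotineLi,OrtegaSpong}. The Taylor estimate is a form of the classical Hadamard--Littlewood argument (see \cite{Redheffer}), close in spirit to the direct proof of Barbalat's lemma in \cite{Farkas}. All of them are derived below.

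\section{Kinematics and Dynamics}

We use the model of \cite{Source}: a manipulator with joint position $q\in R^n$, $n\ge2$, carries one feature point, which is observed by a fixed pinhole camera. The Euclidean norm is written as $|\cdot|$.

\subsection{Kinematics}

The image position $x\in R^2$ and the depth $z(q)$ of the feature point obey
\begin{equation}
\label{kin}
z(q)\dot x=\left[J_z^\perp(q)-xJ_z(q)\right]\dot q,\qquad \dot z=J_z(q)\dot q
\end{equation}
where $J_z^\perp(q)\in R^{2\times n}$ and $J_z(q)\in R^{1\times n}$.

\emph{Property 1 (\cite{Liu2006,Cheah2010}):} There are constant unknown vectors $a_z$, $a_z^\perp$ and known regressors such that, for all $\phi\in R^2$ and $\xi\in R^n$,
\[
z\phi=Y_z(q,\phi)a_z,\qquad
\phi J_z\xi=\bar Y_z(q,\xi,\phi)a_z,\qquad
J_z^\perp\xi=Y_z^\perp(q,\xi)a_z^\perp .
\]

We stack the parameters as $a_k=[a_z^{\perp T},a_z^T]^T$. A hat on a kinematic quantity means that $a_k$ is replaced by its estimate $\hat a_k$.

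\subsection{Dynamics}

Under the joint torque $\tau$, the manipulator moves according to
\begin{equation}
\label{dyn}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau
\end{equation}
with the usual properties (see, e.g., \cite{Spong}).

\emph{Property 2:} $M=M^T\ge m_0I_n$ for a constant $m_0>0$.

\emph{Property 3:} $\dot M-2C$ is skew-symmetric.

\emph{Property 4:} $M\dot\zeta+C\zeta+g=Y_d(q,\dot q,\zeta,\dot\zeta)a_d$ for all $\zeta,\dot\zeta\in R^n$, where $a_d$ is constant and unknown.

Each of the four regressors is a polynomial in its arguments other than $q$. Its coefficients are smooth functions of $q$, which we call the \emph{model coefficients}.

\section{Adaptive Control}

Let $x_d$ be the desired image position. For a design constant $\alpha>0$, put
\[
\Delta x=x-x_d,\qquad \dot x_r=\dot x_d-\alpha\Delta x,\qquad
J^\ast=J_z^\perp-\tfrac12(x+x_d)J_z .
\]

\subsection{Energy Balance of the Overall Kinematics}

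Equation (\ref{kin}) gives $J^\ast\dot q=z\dot x+\frac12\dot z\Delta x$. Since $\dot x_d=\dot x_r+\alpha\Delta x$, it follows that
\begin{equation}
\label{balance}
\frac{d}{dt}\left(\tfrac12z|\Delta x|^2\right)
=\Delta x^T\left(J^\ast\dot q-z\dot x_r\right)-\alpha z|\Delta x|^2 .
\end{equation}
The vector in parentheses on the right is linear in $a_k$. Indeed, define
\[
Y_k(\xi)=\left[\,Y_z^\perp(q,\xi),\ \ -Y_z(q,\dot x_r)-\tfrac12\bar Y_z(q,\xi,x+x_d)\,\right].
\]
Then Property 1 gives
\begin{equation}
\label{linear}
Y_k(\xi)a_k=J^\ast\xi-z\dot x_r,\qquad
Y_k(\xi)\hat a_k=\hat J^\ast\xi-\hat z\dot x_r .
\end{equation}

\subsection{Adaptive Inverse-Jacobian-like Control}

The controller of \cite{Source} is
\begin{align}
\label{qr}
\dot q_r&=\hat J^{\ast T}\big(\hat J^\ast\hat J^{\ast T}\big)^{-1}\hat z\dot x_r,\qquad s=\dot q-\dot q_r\\
\label{torque}
\tau&=-Ks+Y_d\hat a_d\\
\label{ad}
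\dot{\hat a}_d&=-\Gamma_dY_d^Ts\\
\label{ak}
\dot{\hat a}_k&=\Gamma_kY_k^T(\dot q_r)\Delta x
\end{align}
where $Y_d=Y_d(q,\dot q,\dot q_r,\ddot q_r)$, and $K$, $\Gamma_d$, and $\Gamma_k=\mathrm{diag}[\Gamma_z^\perp,\Gamma_z]$ are arbitrary symmetric positive definite gains. Equation (\ref{ak}) is the pair of laws (30), (31) of \cite{Source} written as one.

\emph{Proposition 1:} As long as $\hat J^\ast$ has full row rank, $\hat a_k^T\Gamma_k^{-1}\hat a_k$ is constant under (\ref{qr}) and (\ref{ak}).

\emph{Proof:} By (\ref{qr}), $\hat J^\ast\dot q_r=\hat z\dot x_r$, so $Y_k(\dot q_r)\hat a_k=0$ by (\ref{linear}). The derivative of $\hat a_k^T\Gamma_k^{-1}\hat a_k$ is therefore $2\Delta x^TY_k(\dot q_r)\hat a_k=0$. \hfill{\small$\blacksquare$}

\emph{Remark 1:} The reason is projective. A camera matrix matters only up to scale, and accordingly (\ref{qr}) does not change when $\hat a_k$ is rescaled. The law (\ref{ak}) turns $\hat a_k$ without changing its length in the metric $\Gamma_k^{-1}$.

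We consider a closed-loop motion on $[0,\infty)$ along which the following hold.
\begin{enumerate}
\item[A1)] $z\ge z_0$ for a constant $z_0>0$, and $x_d$, $\dot x_d$, $\ddot x_d$ are bounded.
\item[A2)] $J^\ast$ and the model coefficients are bounded, and so are the first partial derivatives of the coefficients of the three kinematic regressors.
\item[A3)] $\hat J^\ast$ has uniformly full row rank, i.e., $(\hat J^\ast\hat J^{\ast T})^{-1}$ exists and is bounded.
\end{enumerate}
The statement of \cite[Theorem~1]{Source} does not list these conditions, but its proof uses them. Condition A1 is a standing assumption there. Condition A2 is used there to bound $J^\ast s$, $\hat z$, $\ddot q_r$, $\dot s$, and $\ddot x$. It follows from A1 if each joint is revolute or has bounded travel, the coefficients being periodic in the joint angles. Condition A3 is the rank condition invoked there to bound the generalized inverse of $\hat J^\ast$. Section~IV shows that the theorem is false if this condition is only read pointwise. Nothing is assumed about the sign or the invertibility of $\hat z$.

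\emph{Theorem 1:} Under A1--A3, the system (\ref{kin}), (\ref{dyn}) with the controller (\ref{qr})--(\ref{ak}) satisfies $\Delta x\to0$ and $\Delta\dot x\to0$ as $t\to\infty$.

\emph{Proof:} By Proposition 1, $\hat a_k$ is bounded. With $\Delta a_d=\hat a_d-a_d$, equations (\ref{dyn}), (\ref{torque}) and Property 4 give
\begin{equation}
\label{sdot}
M\dot s+Cs=-Ks+Y_d\Delta a_d .
\end{equation}
By Property 3 and (\ref{ad}), the function $V=\frac12s^TMs+\frac12\Delta a_d^T\Gamma_d^{-1}\Delta a_d$ has derivative $-s^TKs$. Hence $s$ and $\hat a_d$ are bounded, and $s\in{\cal L}_2$.

Next, (\ref{linear}) gives $J^\ast\dot q-z\dot x_r=Y_k(\dot q_r)a_k+J^\ast s$, and (\ref{ak}) gives $\Delta x^TY_k(\dot q_r)a_k=a_k^T\Gamma_k^{-1}\dot{\hat a}_k$. Thus (\ref{balance}) reads
\begin{equation}
\label{identity}
\frac{d}{dt}\left(\tfrac12z|\Delta x|^2\right)+\alpha z|\Delta x|^2
=\frac{d}{dt}\left(a_k^T\Gamma_k^{-1}\hat a_k\right)+\Delta x^TJ^\ast s .
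\end{equation}
The first term on the right is the derivative of a bounded function. Integrating, and using $2\Delta x^TJ^\ast s\le\alpha z_0|\Delta x|^2+|J^\ast s|^2/(\alpha z_0)$, we find
\begin{equation}
\label{gain}
z_0|\Delta x(t)|^2+\alpha z_0\int_0^t|\Delta x|^2dr\le c+\frac1{\alpha z_0}\int_0^t|J^\ast s|^2dr
\end{equation}
with $c$ independent of $t$. Since $J^\ast s\in{\cal L}_2$, we conclude that $x$ is bounded and $\Delta x\in{\cal L}_2$.

Now differentiate $\dot x=z^{-1}(J_z^\perp-xJ_z)(\dot q_r+s)$, whose right side is a function of $q$, $x$, $\hat a_k$, $s$, $x_d$, $\dot x_d$. The rates of the first four arguments are given by $\dot q=\dot q_r+s$, (\ref{kin}), (\ref{ak}), and (\ref{sdot}). The term $\ddot q_r$ in (\ref{sdot}) causes no circularity, because $\dot q_r$ does not depend on $s$. Differentiation creates no new inverse, because $d(A^{-1})=-A^{-1}(dA)A^{-1}$. So $\Delta\ddot x$ is a polynomial in the quantities of A2 and the entries of
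\[
x,\quad s,\quad \hat a_k,\quad \hat a_d,\quad x_d,\quad \dot x_d,\quad \ddot x_d,\quad
z^{-1},\quad M^{-1},\quad (\hat J^\ast\hat J^{\ast T})^{-1}.
\]
All of these are bounded, and hence $|\Delta\ddot x|\le B$ for a constant $B$.

Finally, fix $h>0$. For $t\ge h$ and $|r|\le h$, Taylor's formula gives
\[
|\Delta x(t)+r\Delta\dot x(t)|\le|\Delta x(t+r)|+\tfrac12Br^2 .
\]
Square this, use $(a+b)^2\le2a^2+2b^2$, and average over $r\in[-h,h]$. The cross term on the left is odd in $r$ and vanishes, leaving
\begin{equation}
\label{taylor}
|\Delta x(t)|^2+\frac{h^2}{3}|\Delta\dot x(t)|^2\le\frac1h\int_{t-h}^{t+h}|\Delta x|^2dr+\frac{B^2h^4}{10}.
\end{equation}
The integral tends to zero as $t\to\infty$, since $\Delta x\in{\cal L}_2$. Therefore $\limsup|\Delta x|^2\le B^2h^4/10$ and $\limsup|\Delta\dot x|^2\le3B^2h^2/10$. As $h$ is arbitrary, both errors tend to zero. \hfill{\small$\blacksquare$}

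\emph{Remark 2:}
\begin{enumerate}
\item Let $\Delta a_k=\hat a_k-a_k$. By Proposition 1, the term $\frac12\Delta a_k^T\Gamma_k^{-1}\Delta a_k$ of the second Lyapunov-like function in \cite{Source} equals a constant minus $a_k^T\Gamma_k^{-1}\hat a_k$. This links the two proofs. In \cite{Source} the bound on this term is deduced from $s\in{\cal L}_2$, whereas here it is known from the start.

\item Neither Proposition 1 nor (\ref{gain}) uses the torque law. Suppose that $\dot q_r$ is sent as a command to an arbitrary joint velocity servo, that $z\ge z_0$, and that $\hat J^\ast$ keeps full row rank. Then $\hat a_k$ stays on its ellipsoid, and the asymptotic mean square of $\Delta x$ is at most $(\alpha z_0)^{-2}$ times that of $J^\ast s$, even if $s\notin{\cal L}_2$.
\end{enumerate}

\subsection{Adaptive Transpose Jacobian Control}

The second controller of \cite{Source}, a reduced form of the one in \cite{WangAut}, is not part of Theorem~1, but it converges under A1--A3 as well. It replaces $K$ in (\ref{torque}) by $\hat J^{\ast T}K_1\hat J^\ast$, with $K_1$ symmetric positive definite, and $Y_k(\dot q_r)$ in (\ref{ak}) by $Y_k(\dot q)$.

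In this case $\dot V=-(\hat J^\ast s)^TK_1\hat J^\ast s$, so $s$ and $\hat a_d$ are bounded and $\hat J^\ast s\in{\cal L}_2$. Since $Y_k(\dot q)\hat a_k=\hat J^\ast s$, Proposition 1 is not available, and we use the quadratic parameter error as in \cite{WangAut}. Equations (\ref{balance}) and (\ref{linear}) give
\[
\frac{d}{dt}\left(\tfrac12z|\Delta x|^2+\tfrac12\Delta a_k^T\Gamma_k^{-1}\Delta a_k\right)+\alpha z|\Delta x|^2
=\Delta x^TY_k(\dot q)\hat a_k=\Delta x^T\hat J^\ast s .
\]
Integrating as in (\ref{gain}) shows that $x$ and $\hat a_k$ are bounded and that $\Delta x\in{\cal L}_2$. The last two paragraphs of the proof of Theorem 1 then apply unchanged.

\section{An Example Concerning the Rank Condition}

This section is not needed for the proof. It exhibits a motion under (\ref{qr})--(\ref{ak}) for which A1 and A2 hold and $\hat J^\ast$ has full rank at every instant, yet $\Delta\dot x\not\to0$.

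Take a planar Cartesian robot with $M=I_2$, $C=0$, $g=0$, $x=q$, and $z=1$. Let $Y_z=\phi$, $\bar Y_z=0$, $Y_z^\perp=\xi$, and $Y_d=\dot\zeta$, so that $a_z=a_z^\perp=a_d=1$ and A2 holds. Set $\alpha=1$ and $\Gamma_k=I_2$. For motions along the first axis with $s\equiv0$ and $\hat a_d\equiv1$, the closed loop reduces to the scalar equations
\begin{equation}
\label{example}
\dot x=(\hat a_z/\hat a_z^\perp)\dot x_r,\qquad
\dot{\hat a}_z^\perp=\dot x\,\Delta x,\qquad
\dot{\hat a}_z=-\dot x_r\Delta x .
\end{equation}

Put $e(t)=t^{-2}\sin t^3$ and $w(t)=\frac12e^2-\int_t^\infty e^2dr$. Integration by parts gives $\int_t^\infty r^{-4}\cos(2r^3)dr=O(t^{-6})$, whence $w=-1/(6t^3)+O(t^{-4})$. For $t\ge t_0$ with $t_0$ large, the equation $\sin\theta+\cos\theta=1+w$ thus has a smooth solution with $-\pi/4<\theta<0$ and $\theta=O(t^{-3})$. Let
\[
\rho=\frac{\dot e+e}{\cos\theta-\sin\theta}.
\]
Since $\dot w=e(\dot e+e)$, we have $\dot\theta=\rho e$. Starting at time $t_0$, define
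\[
\hat a_z^\perp=\sin\theta,\qquad \hat a_z=\cos\theta,\qquad
\dot x_d=e+\rho\sin\theta,\qquad x=x_d+e .
\]
Then $\dot x_r=\rho\sin\theta$ and $\dot x=\rho\cos\theta$, so all three equations in (\ref{example}) hold.

We have $\rho=O(1)$ and $\dot\rho=O(t^2)$. Hence $\dot x_d=O(t^{-2})$, $x_d$ is bounded, and $\ddot x_d=\dot e+\dot\rho\sin\theta+\rho^2e\cos\theta$ is bounded, which gives A1. The matrix $\hat J^\ast=(\sin\theta)I_2$ is never singular. However, $\Delta\dot x=3\cos t^3-2t^{-3}\sin t^3$ does not tend to zero.

\section{Conclusion}

The adaptive inverse-Jacobian-like controller of \cite{Source} keeps its kinematic parameter estimate on a fixed ellipsoid. Under the conditions A1--A3 used in the original analysis, this reduces the proof of image-space position and velocity tracking to the Slotine--Li computation, the identity (\ref{identity}), and the Taylor estimate (\ref{taylor}). The estimated depth need not be invertible, but the uniformity in the rank condition cannot be omitted.

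\end{document}
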